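\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{On bimonotonicity along a graph and the rigidity of dense frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjisavvas (2025) showed that a bimonotone operator, i.e., one satisfying $\langle Tx-Ty,x-y\rangle=0$ for all pairs of points, is essentially affine with a skew symmetric linear part. When the identity is imposed only on the edges of a finite graph, it describes the velocities of a bar-and-joint framework. We ask how many edges force a part of the framework to be rigid. For $n$ points in the Euclidean plane, no three of them collinear, we show that $C_{\varepsilon}n^{4/3+\varepsilon}$ edges force a rigid part on at least three points, while $n^{1+\delta}$ edges do not, for some $\delta>0$ and all large $n$. The earlier bounds, due to Raz and Solymosi, were $n^{3/2+o(1)}$ and $cn\log n$. In the Minkowski plane our upper bound holds as well, and there the exponent $4/3$ is optimal.
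\end{abstract}

\section{Introduction and preliminaries}

Let $X=\mathbb{R}^{d}$ carry a nondegenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$ with rational coefficients. We use it to identify $X^{\ast}$ with $X$, and set $q(x)=\langle x,x\rangle$. Our main examples are the Euclidean plane, where $q(x)=x_{1}^{2}+x_{2}^{2}$, and the Minkowski plane, where $q(x)=x_{1}x_{2}$. A map $x\mapsto Ax+c$ with $A$ skew symmetric will be called skew affine. Such maps are bimonotone in the sense of \cite{CCMP}. Hadjisavvas \cite{Had} proved that every bimonotone operator is of this form, after reduction to the affine hull of its domain.

A framework $(G,p)$ consists of a finite graph $G=(V,E)$ and an injective map $p:V\rightarrow X$. We write $n=|V|$ and $e=|E|$. An operator $T:V\rightarrow X$ is called bimonotone along $G$ if
\begin{equation}
\langle T_{u}-T_{v},p_{u}-p_{v}\rangle=0\quad\text{for all }uv\in E. \label{along}
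\end{equation}
A motion is a continuous family $p(t)$, $t\in[0,1]$, with $p(0)=p$, in which $q(p_{u}(t)-p_{v}(t))$ is constant for every edge $uv$. The velocities of a differentiable motion satisfy (\ref{along}) at each instant. The framework is rigid if, in every motion, $q(p_{u}(t)-p_{v}(t))$ is constant near $t=0$ for all pairs $u,v$. A part of the framework is its restriction to a subset of $V$.

For finite domains, the theorem of \cite{Had} concerns the complete graph. How many of the pairs are really needed to force rigidity? We are interested in all positions $p$ with no three points collinear, and not only in generic ones. For $d=2$, let $f(n)$ be the largest number of edges of such a framework on $n$ points that has no rigid part on three or more points. Raz and Solymosi \cite{RS}, using the work of Guth and Katz \cite{GK}, proved for the Euclidean plane that
\[
cn\log n\leq f(n)\leq Cn^{3/2}(\log n)^{C}.
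\]
Pach, Raz and Solymosi \cite{PRS} conjectured that, under a non-collinearity assumption on the neighbors of each vertex, about $n^{7/6}$ edges already force a rigid part. They showed that this would improve the bound $O(n^{4/3})$ for unit distances.

We improve both exponents (Corollary \ref{cor} and Propositions \ref{mink}, \ref{eucl}). There are $c,\delta>0$ such that, for every $\varepsilon>0$ and all large $n$,
\begin{align*}
n^{1+\delta}&\leq f(n)\leq C_{\varepsilon}n^{4/3+\varepsilon}&&\text{in the Euclidean plane,}\\
cn^{4/3}&\leq f(n)\leq C_{\varepsilon}n^{4/3+\varepsilon}&&\text{in the Minkowski plane.}
\end{align*}
Thus the exponent is determined in the Minkowski plane, and the analogue of the conjecture is false there. The Euclidean conjecture is not settled here; our result shows that any exponent below $4/3$ must make use of the positivity of $q$. We also obtain a weaker result in all dimensions, assuming that few neighbors of any vertex lie on a quadric (Proposition \ref{high}).

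The upper bound compares many positions of one motion. If the joint positions of a typical vertex fill a variety of large dimension, then prescribing a neighbor leaves at most about half of this dimension, as with points and lines in a plane. If the dimension stays bounded, the trajectories form an algebraic family, and we reach the same conclusion by examining their branch points. Valuations were applied to flexible frameworks in \cite{GLS}. The use of partitions of bounded degree follows \cite{ST,FPSSZ}, and that of generic points in an ultraproduct is in the spirit of \cite{BB}.

We will use polynomial partitioning in the following form. Given $m$ points in $\mathbb{R}^{s}$, repetitions allowed, and $r\geq1$, there is a nonzero polynomial of degree $O(r^{1/s})$ such that the complement of its zero set has $O(r)$ components, called cells, each containing at most $m/r$ of the points \cite{GK}. A complex algebraic set of dimension at most $s'$, given by boundedly many equations of bounded degree, meets $O(r^{s'/s})$ cells \cite[Theorem A.2]{ST}.

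All fields have characteristic zero, and $\overline{F}$ denotes an algebraic closure of $F$. Algebraically independent extensions of an algebraically closed field are linearly disjoint. If $K\subseteq\Omega$ are differential fields, then $K$ and the constants of $\Omega$ are linearly disjoint over the constants of $K$ \cite[Chapter II]{Kol}. If $\Omega$ is algebraically closed, so is its field of constants.

For $d=2$ we fix a nonzero skew symmetric operator $R$ with rational entries. Then $\langle Rh,h'\rangle$ is a nonzero constant multiple of $\det(h,h')$. Hence, if (\ref{along}) holds, there is for each edge a unique skew affine map $x\mapsto\omega Rx+c$ which agrees with $T$ at both ends.

Finally, for $1<\gamma<2$, a graph will be called $\gamma$-balanced if for every $\sigma$, every set of $\sigma n$ vertices spans at most $\sigma^{\gamma}e$ edges.

\section{The main result}

\begin{theorem}
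\label{main}Let $X$ be the Euclidean or the Minkowski plane and $4/3<\gamma<2$. There is a constant $C$ with the following property. Let $(G,p)$ be a framework in $X$ such that $G$ is $\gamma$-balanced and no line contains more than $b\geq1$ neighbors of any one vertex. If $e\geq Cbn$, then $(G,p)$ is rigid.
\end{theorem}

The proof needs three lemmas. The first one holds in every dimension.

\begin{lemma}
\label{cluster}Let $G$ be $\gamma$-balanced with $e>0$, and let no hyperplane contain more than $b$ neighbors of any vertex. Let $T$ satisfy (\ref{along}), let $g$ be skew affine, and suppose that $S=\{v:T_{v}=g(p_{v})\}$ has $\sigma n<n$ elements. Then $1-(1-\sigma)^{\gamma-1}\leq bn/e$. In particular, $S$ spans $o(e)$ edges as $bn/e\rightarrow0$.
\end{lemma}

\begin{proof}
If $v\notin S$ is adjacent to $u\in S$, then $\langle T_{v}-g(p_{v}),p_{v}-p_{u}\rangle=0$. So $v$ has at most $b$ neighbors in $S$, and
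\[
e\leq\sigma^{\gamma}e+(1-\sigma)^{\gamma}e+b(1-\sigma)n.
\]
Use $\sigma^{\gamma}\leq\sigma$ and divide by $(1-\sigma)e$.
\end{proof}

The second lemma is the heart of the argument. Let $F\subseteq F_{1}$ be algebraically closed fields, and let $\Omega$ be an algebraic closure of the fraction field of $F_{1}\otimes_{F}F_{1}\otimes_{F}F_{1}$. A tuple $\xi$ from $F_{1}$ has three images $\xi,\xi',\xi''$ in $\Omega$, which we call its independent copies over $F$.

Let $y\in F^{2}$, and let $x\in F_{1}^{2}$ lie on no line defined over $F$. Then $a=q(x-y)\neq0$, because $q$ is a product of two linear forms over $F$. By linear disjointness, neither $y,x,x'$ nor $x,x',x''$ are collinear. Hence
\begin{equation}
y\text{ is algebraic over }\mathbb{Q}(x,x',a,a'),\qquad y\in\mathbb{Q}(x,x',x'',a,a',a'')^{2}. \label{solve}
\end{equation}
Indeed, the first two of the equations $q(x-y)=a$, $q(x'-y)=a'$, $q(x''-y)=a''$ have a nonzero Jacobian with respect to $y$, and the differences of the three equations form a nonsingular linear system for $y$.

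\begin{lemma}
\label{branch}Let $F_{1}=\overline{K(\xi,\eta)}$ and $F=\overline{K(\eta)}$, where $K$ is algebraically closed and $\xi,\eta$ are finite tuples. Let $\partial$ be a derivation of $F_{1}$ with $\partial K\subseteq K$, $\partial\xi=0$ and $\partial\eta=0$. Let $x\in\overline{K(\xi)}^{\,2}$ lie on no line defined over $F$, let $y\in F^{2}$, and assume that
\[
\partial(x-y)=\omega R(x-y)\quad\text{with }\omega\in F_{1}\setminus F.
\]
Then $a=q(x-y)$ and its copy $a'$ are algebraic over $K(\xi,\xi')$.
\end{lemma}

\begin{proof}
The derivation extends to $\Omega$ by the Leibniz rule. Let $k$ and $L$ be the fields of constants of $K$ and $\Omega$. Since $R$ is skew symmetric, $a,a',a''\in L$. Consider the following subfields of $L$:
\[
A=\overline{k(\xi)},\qquad B=\overline{k(\eta)},\qquad D=\overline{k(\xi,\xi')},
\]
together with the copies $A',A''$ of $A$. The isomorphisms between the copies fix $B$ pointwise, so
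\begin{equation}
A\cap B=A'\cap B=A''\cap B\subseteq D. \label{inter}
\end{equation}
Choose a finite tuple $\tau$ from $K$, algebraically independent over $k$, such that $x$ is algebraic over $A(\tau)$ and $y$ is algebraic over $B(\tau)$. By linear disjointness, $\tau$ is algebraically independent over $L$.

By a prime we mean an irreducible $\pi\in L[\tau]$, normalized so that one of its coefficients is $1$. A finite tuple algebraic over $L(\tau)$ is called unramified at $\pi$ if the extension of $L(\tau)$ that it generates is unramified at $\pi$. This property passes to composita and to subextensions. Note that if $H\subseteq L$ is algebraically closed, then every prime factor of a nonzero element of $H[\tau]$ belongs to $H[\tau]$. Applying this to leading coefficients and discriminants, we see that a tuple algebraic over $H(\tau)$ is unramified at every prime $\pi\notin H[\tau]$.

By (\ref{solve}), the coordinates of $y$ lie in $L(x,x',x'')$. So if $y$ is ramified at $\pi$, then the coefficients of $\pi$ lie in one of $A,A',A''$. They also lie in $B$, hence in $D$ by (\ref{inter}). We conclude that
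\begin{equation}
(x,x',y)\text{ is unramified at every prime }\pi\notin D[\tau]. \label{unram}
\end{equation}

Set $h=x-y$, $h'=x'-y$ and $\Delta=q(x-x')=a+a'-2\langle h,h'\rangle$. Since $\omega\notin F$, we have $\omega\neq\omega'$, so
\[
\partial\Delta=-2(\omega-\omega')\langle Rh,h'\rangle\neq0.
\]
Thus $\Delta\notin L$. Let $\lambda_{1},\lambda_{2}\in L$ be the two distinct elements $a+a'\pm2\sqrt{aa'}$. Then
\begin{equation}
(\Delta-\lambda_{1})(\Delta-\lambda_{2})=4\left(\langle h,h'\rangle^{2}-aa'\right). \label{heron}
\end{equation}
The right-hand side is a constant multiple of $\det(h,h')^{2}$, so it is a square in $L(x,x',y)$.

Suppose that $a,a'$ are not both in $D$. As $D$ is algebraically closed, we may assume that $\lambda_{1}\notin D$, so that $\lambda_{1}$ is transcendental over $D$. Let $P\in D[\tau,Y]$ be irreducible with $P(\tau,\Delta)=0$. It has positive degree in $Y$, and also in $\tau$ because $\Delta\notin L$. By Gauss's lemma, $P(\tau,\lambda_{1})$ is irreducible in $D(\lambda_{1})[\tau]$, hence squarefree in $L[\tau]$. Let $\pi$ be one of its prime factors. Then $\pi\notin D[\tau]$, since otherwise $\pi$ would divide $P(\tau,Y)$.

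Consequently $\pi$ divides neither the leading coefficient nor the discriminant of $P$ with respect to $Y$, and $\lambda_{1}$ is a simple root of $P$ modulo $\pi$. By Hensel's lemma, $P$ has a root $\Delta_{0}$ in the $\pi$-adic completion of $L(\tau)$ with
\[
\operatorname{ord}_{\pi}(\Delta_{0}-\lambda_{1})=\operatorname{ord}_{\pi}P(\tau,\lambda_{1})=1.
\]
Since $D$ is algebraically closed, $P$ remains irreducible over $L(\tau)$. Hence $\Delta\mapsto\Delta_{0}$ embeds $L(\tau,\Delta)$ in the completion. In the resulting valuation the element (\ref{heron}) has order $1$. It is a square in $L(\tau,x,x',y)$, so this field is ramified at $\pi$. This contradicts (\ref{unram}). Therefore $a,a'\in D$.
\end{proof}

For the third lemma, consider a sequence of $\gamma$-balanced graphs $G_{\ell}$ with $e_{\ell}/n_{\ell}\rightarrow\infty$. An ordered pair $(u,v)$ of adjacent vertices will be called an arc. Suppose that each arc carries a vector of data in $\mathbb{R}^{N}$, with $N$ fixed. Suppose also that the data include a subtuple $\mathbf{x}$ depending only on $u$ and a subtuple $\mathbf{y}$ depending only on $v$.

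Fix a free ultrafilter on the indices, and let $K$ be the corresponding ultrapower of $\mathbb{C}$. This is an algebraically closed field. We omit the index $\ell$; statements about the graphs are meant for all $\ell$ in some member of the ultrafilter. The measure of a set of arcs is the ultralimit of its proportion among all arcs. It is finitely additive.

A polynomial over $K$ is represented by a sequence of complex polynomials of bounded degree. So each algebraic set $Z\subseteq K^{N}$ determines a set of arcs, namely those whose data satisfy its equations. By the Noetherian property there is a minimal $Z$ of positive measure, and it is irreducible. We denote the coordinates in its function field $K(Z)$ by the same letters as the data. By minimality, a polynomial equation over $K$ either holds in $K(Z)$ and on all arcs of $Z$, or fails in $K(Z)$ and on almost all arcs of $Z$.

For tuples $\alpha,\beta$ in an extension of $K$, let $\dim(\alpha/\beta)$ be the transcendence degree of $K(\alpha,\beta)$ over $K(\beta)$, and $\dim\alpha$ that of $K(\alpha)$ over $K$. Given $0<\theta<1$, a subtuple $\eta$ of the data will be called a $\theta$-label for $\mathbf{y}$ if
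\[
\dim(\eta/\mathbf{y})=0,\qquad\dim\eta>0,\qquad\dim(\eta/\mathbf{x})\leq\theta\dim\eta.
\]
Labels for $\mathbf{x}$ are defined symmetrically.

\begin{lemma}
\label{cut}If both $\mathbf{x}$ and $\mathbf{y}$ have $\theta$-labels, then $\gamma(2-\theta)\leq2$.
\end{lemma}

\begin{proof}
Let $\eta$ be a $\theta$-label for $\mathbf{y}$. After passing to a transcendence basis, we may assume that it consists of $s$ algebraically independent coordinates. Put $s'=\dim(\eta/\mathbf{x})\leq\theta s$.

Each coordinate of $\eta$ satisfies a nontrivial equation over $K[\mathbf{y}]$, and any $s'+1$ coordinates satisfy a nontrivial equation over $K[\mathbf{x}]$. Discard the null set of arcs at which one of these equations becomes trivial. On the remaining arcs $(u,v)$ of $Z$, the tuple $\eta$ takes $O(1)$ values for each $v$. For each $u$, its values lie in an algebraic set of dimension at most $s'$, given by boundedly many equations of bounded degree. Here and below, the implied constants depend on $Z$ but not on $\ell$ or $r$.

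Fix $r\geq1$, and let $U,W$ be sets of at most $m,m'$ vertices, where $m,m'\rightarrow\infty$. Apply polynomial partitioning to the $O(m')$ values of $\eta$ at the vertices of $W$, counted once for each vertex. Since $\eta$ is algebraically independent, the partitioning polynomial vanishes only on a null set of arcs of $Z$.

Each cell contains values from $O(m'/r)$ vertices of $W$, and the arcs leaving a given $u\in U$ have values in $O(r^{\theta})$ cells. For each cell, divide the vertices of $U$ that reach it into as few groups of size at most $\lceil mr^{\theta-1}\rceil$ as possible. There are $O(r)$ groups in all. Thus almost all arcs of $Z$ in $U\times W$ are covered by $O(r)$ products $U_{i}\times W_{i}$ with
\[
|U_{i}|=O(mr^{\theta-1}),\qquad|W_{i}|=O(m'/r).
\]

Apply this first to $U=W=V$. Then apply it to each of the resulting products, with the two sides exchanged and with the label for $\mathbf{x}$. Almost all arcs of $Z$ are now covered by $O(r^{2})$ sets of $O(nr^{\theta-2})$ vertices. Since $G$ is $\gamma$-balanced, the measure of $Z$ is $O(r^{2-\gamma(2-\theta)})$. This measure is positive and $r$ is arbitrary, so the assertion follows.
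\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose an integer $M\geq3$ such that $\theta=1/2+1/M$ satisfies $\gamma(2-\theta)>2$, and set $J=3M$. If the theorem fails, there is a sequence of non-rigid frameworks with $\gamma$-balanced graphs and $bn/e\rightarrow0$. We will construct $\theta$-labels, in contradiction with Lemma \ref{cut}.

\emph{Step 1: the data.} Take a motion which shows that $(G,p)$ is not rigid. Restrict it to an interval starting at $0$ on which the points remain distinct and non-collinear triples remain non-collinear. The hypothesis on lines then holds at all times. For some pair of vertices, the function $\varphi(t)=q(p_{u}(t)-p_{v}(t))$ is nonconstant, so it takes uncountably many values.

Put $p^{0}=p$. For $j=1,\dots,J$, choose $p^{j}=p(t_{j})$ so that $\varphi(t_{j})$ is transcendental over the field generated by the coordinates of $p^{0},\dots,p^{j-1}$. Choose a derivation $\partial_{j}$ of $\mathbb{R}$ which vanishes on this field but not at $\varphi(t_{j})$, and set $T_{v}^{j}=\partial_{j}p_{v}^{j}$. For all $u,v$,
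\[
\partial_{j}q(p_{u}^{j}-p_{v}^{j})=2\langle T_{u}^{j}-T_{v}^{j},p_{u}^{j}-p_{v}^{j}\rangle.
\]
Hence $T^{j}$ is bimonotone along $G$ in the position $p^{j}$, but it is not skew affine. The derivations extend to $\mathbb{C}$ and induce derivations $\partial_{j}$ of $K$.

The data of an arc $(u,v)$ will be
\[
x^{j}=p_{u}^{j},\ \ y^{j}=p_{v}^{j}\quad(0\leq j\leq J),\qquad\dot{x}^{j}=T_{u}^{j},\ \ \dot{y}^{j}=T_{v}^{j},\ \ g^{j}\quad(1\leq j\leq J),
\]
where $g^{j}=(\omega^{j},c^{j})\in\mathbb{R}\times\mathbb{R}^{2}$ is determined by
\begin{equation}
\dot{x}^{j}=\omega^{j}Rx^{j}+c^{j},\qquad\dot{y}^{j}=\omega^{j}Ry^{j}+c^{j}. \label{skew}
\end{equation}
Let $\mathbf{x}$ consist of all $x^{j},\dot{x}^{j}$, and $\mathbf{y}$ of all $y^{j},\dot{y}^{j}$. Choose $Z$ as above. In $K(Z)$ the equations (\ref{skew}) hold, and $a=q(x^{j}-y^{j})$ does not depend on $j$.

\emph{Step 2: nondegeneracy.} We claim that for every $j$:

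(a) $x^{j}$ lies on no line defined over $\overline{K(\mathbf{y})}$, and $y^{j}$ on no line defined over $\overline{K(\mathbf{x})}$;

(b) $\dim g^{j}>0$.

Suppose that $x^{j}$ lies on such a line. Multiply the conjugates of its equation over $K(\mathbf{y})$ and clear denominators. We obtain a nonzero polynomial over $K[\mathbf{y}]$ which vanishes at $x^{j}$ and splits into, say, $m$ factors of degree at most one. Splitting in this way is a Zariski closed condition on the coefficients. So for almost all arcs $(u,v)$ of $Z$, the point $p_{u}^{j}$ lies on one of $m$ lines depending only on $v$. There are at most $mbn=o(e)$ such arcs, a contradiction. By symmetry, this proves (a).

If (b) fails, then $g^{j}$ has the same value on all arcs of $Z$. This is impossible by Lemma \ref{cluster}.

By symmetry, it now suffices to find a $\theta$-label for $\mathbf{y}$.

\emph{Step 3: large dimension.} Write $\xi_{j}=(x^{0},\dots,x^{j})$ and $\eta_{j}=(y^{0},\dots,y^{j})$. Let $\xi_{j}'$ be an independent copy of $\xi_{j}$ over $\overline{K(\eta_{j})}$. We have $\dim(\xi_{j},\xi_{j}',\eta_{j})=2\dim(\xi_{j},\eta_{j})-\dim\eta_{j}$ and $\dim(\xi_{j},\xi_{j}')\leq2\dim\xi_{j}$. Also, by (a) and (\ref{solve}), $\eta_{j}$ is algebraic over $K(\xi_{j},\xi_{j}',a,a')$. Therefore
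\begin{equation}
2\dim(\eta_{j}/\xi_{j})-\dim\eta_{j}\leq\dim(\eta_{j}/\xi_{j},\xi_{j}')\leq\dim(a,a'/\xi_{j},\xi_{j}')\leq2. \label{half}
\end{equation}
In particular $\dim\eta_{J}\leq2\dim\xi_{J}+2$, and symmetrically $\dim\xi_{J}\leq2\dim\eta_{J}+2$.

If $\dim\eta_{J}\geq M$, then (\ref{half}) shows that $\eta_{J}$ is a $\theta$-label for $\mathbf{y}$.

\emph{Step 4: small dimension.} Suppose that $\dim\eta_{J}\leq M-1$. Then $\dim\xi_{J}+\dim\eta_{J}<J$. So for some $j\geq1$, neither dimension increases in passing from $j-1$ to $j$. We fix this $j$, omit it from the notation, and put $\xi=\xi_{j-1}$, $\eta=\eta_{j-1}$. Thus $x$ is algebraic over $K(\xi)$ and $y$ is algebraic over $K(\eta)$.

Assume first that $\omega\in\overline{K(\mathbf{y})}$. By (\ref{skew}), $\dim(g/\mathbf{y})=0$ and $\dim(g/\mathbf{x})\leq1$. In view of (b), $g$ is a $\theta$-label for $\mathbf{y}$ unless $\dim g=\dim(g/\mathbf{x})=1$. In that case $K(g)$ and $K(\mathbf{x})$ are linearly disjoint over $K$, and $1,\omega$ are linearly independent over $K(\mathbf{x})$. The relation $c=\dot{x}-\omega Rx$ then forces $Rx\in K^{2}$, contrary to (a).

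Assume now that $\omega\notin\overline{K(\mathbf{y})}$. On every arc we have
\begin{equation}
\partial\xi=0,\qquad\partial\eta=0,\qquad\partial x=\dot{x},\qquad\partial y=\dot{y}. \label{der}
\end{equation}
If a polynomial equation over $K$ in $\xi,\eta,x,y$ holds in $K(Z)$, then it holds on all arcs of $Z$. Its derivative, computed by (\ref{der}), holds on these arcs too, hence in $K(Z)$. So (\ref{der}) defines an extension of $\partial$ from $K$ to $K(\xi,\eta,x,y)$, with values in $K(Z)$. This extension preserves $K(\xi,\eta)$. Since $x,y$ are algebraic over that field, it agrees with the unique extension from $K(\xi,\eta)$ to $\overline{K(\xi,\eta)}$.

By (\ref{skew}) and (a), Lemma \ref{branch} applies and gives $\dim(a,a'/\xi,\xi')=0$. Now (\ref{half}) yields $2\dim(\eta/\xi)\leq\dim\eta$. As $\dim\eta>0$ by (a), $\eta$ is a $\theta$-label for $\mathbf{y}$.
\end{proof}

Remarks:

\begin{enumerate}
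\item The condition $e\geq Cbn$ is optimal apart from the value of $C$. Dixon's classical mechanism joins each of the points $(\sqrt{i+t},0)$, $1\leq i\leq m$, of the Euclidean plane to each of the points $(0,\sqrt{j-t})$, $1\leq j\leq m$. For $m\geq2$ it is $\gamma$-balanced and not rigid, with $b=m$ and $e=bn/2$.

\item The proof gives no explicit value of $C$.
\end{enumerate}

Every graph with at least one edge has a balanced part, which leads to the announced upper bound.

\begin{corollary}
\label{cor}Let $X$ be the Euclidean or the Minkowski plane and $4/3<\gamma<2$. There is a constant $C'$ with the following property. If no line contains more than $b\geq1$ neighbors of any vertex of $(G,p)$, and $e\geq C'b^{2-\gamma}n^{\gamma}$, then $(G,p)$ has a rigid part on at least $4b$ points. In particular, $f(n)\leq C_{\varepsilon}n^{4/3+\varepsilon}$ for every $\varepsilon>0$.
\end{corollary}

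\begin{proof}
Take $C\geq4$ as in Theorem \ref{main} and put $C'=C^{2-\gamma}$. Let $e(S)$ be the number of edges spanned by $S$, and choose a nonempty $S\subseteq V$ maximizing $\kappa=e(S)/|S|^{\gamma}$. The graph induced on $S$ is $\gamma$-balanced, and $\kappa\geq(Cb)^{2-\gamma}$. The ratio $\rho=e(S)/|S|$ is at most $|S|$, so $\rho=\kappa|S|^{\gamma-1}\geq\kappa\rho^{\gamma-1}$. Hence $|S|\geq\rho\geq Cb$, and Theorem \ref{main} applies to $S$.
\end{proof}

Lemmas \ref{cluster} and \ref{cut} also give a version of the theorem of \cite{Had} for a single operator, in every dimension. Its exponent is that of the semi-algebraic Zarankiewicz theorem \cite{FPSSZ}, and the role of quadrics goes back to Bolker and Roth \cite{BR}.

\begin{proposition}
\label{high}Let $d\geq2$ and $4d/(2d+1)<\gamma<2$. There is a constant $C$ with the following property. Let $(G,p)$ be a framework in $X=\mathbb{R}^{d}$ such that $G$ is $\gamma$-balanced and no nonzero polynomial of degree at most two vanishes at more than $b\geq1$ neighbors of any vertex. If $e\geq Cbn$, then every operator that is bimonotone along $G$ is the restriction of a skew affine map.
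\end{proposition}

\begin{proof}
Take a sequence of counterexamples with $bn/e\rightarrow0$. Use the data $\mathbf{x}=(x,\dot{x})=(p_{u},T_{u})$ and $\mathbf{y}=(y,\dot{y})=(p_{v},T_{v})$. If $K(\mathbf{x})$ and $K(\mathbf{y})$ were not algebraically independent over $K$, then $\mathbf{x}$ and $\mathbf{y}$ would be $\theta$-labels with $\theta=1-1/(2d)$, contrary to Lemma \ref{cut}. So these fields are linearly disjoint.

By hypothesis, a fixed quadric contains $p_{u}$ for at most $bn=o(e)$ arcs $(u,v)$. Hence the monomials of degree at most two in $x$ are linearly independent over $K$, and the same holds for $y$.

Regard $\langle\dot{x}-\dot{y},x-y\rangle=0$ as an identity in $K(\mathbf{x})\otimes_{K}K(\mathbf{y})$. Apply to the second factor a linear functional sending $1$ to $0$ and $y$ to any prescribed vector of $K^{d}$. This shows that $\dot{x}=Ax+c$, with coefficients in $K$. Likewise $\dot{y}=A'y+c'$. By the independence of the monomials, $\langle Ax+c-A'y-c',x-y\rangle$ is the zero polynomial. Thus $A=A'$ is skew symmetric and $c=c'$. Taking real parts, we find one skew affine map which agrees with $T$ at both ends of all arcs of $Z$. This contradicts Lemma \ref{cluster}.
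\end{proof}

\section{Frameworks without rigid parts}

Both constructions below were suggested by the discrete bicycle transformation \cite{TT}. They consist of bipartite graphs whose vertices move along rational curves, with $q$ constant on every edge. We will check two further properties:

(i) for two vertices of the same class, $q(p_{u}(t)-p_{v}(t))$ is not constant;

(ii) no three vertices are collinear for all $t$.

\noindent By (ii), at all but finitely many times no three points are collinear. Among any three vertices, two belong to the same class. So by (i), the framework at such a time has no rigid part on three or more points.

\begin{proposition}
\label{mink}In the Minkowski plane, $f(n)\geq cn^{4/3}$ for some $c>0$ and all large $n$.
\end{proposition}

\begin{proof}
The points of $\{1,\dots,m\}\times\{1,\dots,2m^{2}\}$ and the lines with slope in $\{1,\dots,m\}$ and intercept in $\{1,\dots,m^{2}\}$ have $m^{4}$ incidences. So there is a configuration of $n$ points and lines with at least $cn^{4/3}$ incidences. Let $G$ be its incidence graph.

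Apply a generic projective transformation. We may then describe the points by pairs $(\alpha,\beta)$ and the lines by pairs $(\alpha',\beta')$, so that incidence means $\alpha\alpha'-\beta\beta'=1$. All entries are nonzero. Within each class the first entries are distinct, and so are the ratios of the two entries. Assign to these vertices the trajectories
\[
P(t)=\left(\alpha t,\ \frac{1}{\alpha t+\beta}\right),\qquad P'(t)=\left(\frac{t}{\alpha'+\beta't},\ \frac{\alpha'}{t}\right).
\]
For an incident pair,
\[
P(t)-P'(t)=\left(\beta'\,\frac{t(\alpha t+\beta)}{\alpha'+\beta't},\ -\beta\,\frac{\alpha'+\beta't}{t(\alpha t+\beta)}\right),
\]
so $q(P(t)-P'(t))=-\beta\beta'$ is constant.

The function $q(P_{1}-P_{2})$ has a pole at $t=-\beta_{1}/\alpha_{1}$, and so does $\det(P_{2}-P_{1},P_{3}-P_{1})$. Moreover, $\det(P_{2}-P_{1},P'-P_{1})$ tends to $(\alpha_{2}-\alpha_{1})\alpha'\neq0$ as $t\rightarrow0$. Exchanging the coordinates and replacing $t$ by $1/t$ exchanges the two classes. Hence (i) and (ii) hold.
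\end{proof}

In the Euclidean plane, translates of a hyperbola take the place of the lines. The arithmetic part of the next proof adapts to real quadratic extensions the method of OpenAI's counterexample to the unit distance conjecture; see \cite{Unit}.

\begin{proposition}
\label{eucl}In the Euclidean plane, $f(n)\geq n^{1+\delta}$ for some $\delta>0$ and all large $n$.
\end{proposition}

\begin{proof}
\emph{Step 1: the motion.} Consider two finite classes of real pairs $(x,y)$ and $(x',y')$. Assume that within each class the first entries are distinct and the second entries are distinct. Join two pairs when
\begin{equation}
(x-x')(y'-y)=1. \label{hyp}
\end{equation}
Identify the plane with $\mathbb{C}$ and use the trajectories
\[
z(t)=x+\frac{i}{2}+\frac{1}{t+y+i},\qquad z'(t)=x'+\frac{1}{t+y'-i}.
\]
If (\ref{hyp}) holds, then
\[
z(t)-z'(t)=\left(x-x'+\frac{i}{2}\right)\frac{t+y-i}{t+y+i}\cdot\frac{t+y'+i}{t+y'-i},
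\]
whose modulus is constant for real $t$.

Let $w(t)=x-i/2+1/(t+y-i)$, which is the conjugate of $z(t)$ for real $t$. Take two or three vertices of the first class, numbered so that $y_{1}$ is the largest. At $t=-y_{1}-i$ only $z_{1}$ has a pole, and the numbers
\[
\operatorname{Im}w_{j}=-\frac{1}{2}+\frac{2}{(y_{1}-y_{j})^{2}+4}
\]
are distinct. Hence $(z_{1}-z_{2})(w_{1}-w_{2})$ has a pole there, and so does the determinant with rows $(1,z_{j},w_{j})$. The second class is treated by reflection. A triple meeting both classes is non-collinear in the limit $t\rightarrow\infty$. Thus (i) and (ii) hold, and it remains to find many solutions of (\ref{hyp}).

\emph{Step 2: a tower of fields.} We use the Golod--Shafarevich criterion in the following form (see \cite[Section 5]{TV}). Let $\Sigma$ be a finite set of primes of a real quadratic field. Its maximal totally real unramified pro-$2$ extension in which $\Sigma$ splits completely is infinite, provided that the Galois group needs at least $2+2\sqrt{|\Sigma|+3}$ generators.

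Let $\ell_{1},\dots,\ell_{s}$ be the first $s$ primes congruent to $1$ modulo $4$. Put $\rho=\sqrt{\ell_{1}\cdots\ell_{s}}$, $F=\mathbb{Q}(\rho)$ and $k=\lfloor s^{2}/10\rfloor$. The field $\mathbb{Q}(\sqrt{\ell_{1}},\dots,\sqrt{\ell_{s}})$ is unramified over $F$, with group $(\mathbb{Z}/2)^{s-1}$. Let $M$ be a product of $k$ distinct rational primes that split completely in it. Since $\log\rho=O(s\log s)$, we can fix $s$ so that
\[
s-1\geq2+2\sqrt{2k+3},\qquad2^{k/2}\geq8(2\rho)^{2}.
\]
By the criterion, for every power of two $\nu\geq4$ there is a totally real field $L$ of degree $\nu$ and discriminant $\rho^{\nu}$, Galois over $F$, in which the prime factors of $M$ split completely. Fix an involution $\iota\in\operatorname{Gal}(L/F)$. It acts freely on the $k\nu$ primes dividing $M$. So there are $2^{k\nu/2}$ integral ideals $\mathfrak{a}$ with $\mathfrak{a}\,\iota(\mathfrak{a})=(M)$, each of norm $M^{\nu/2}$.

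\emph{Step 3: elements of norm one.} By Minkowski's theorem, each $\mathfrak{a}$ contains some $\alpha\neq0$ whose conjugates satisfy $|\alpha_{j}|\leq H=(M\rho)^{1/2}$. Write $(\alpha)=\mathfrak{ab}$. Then
\[
N\mathfrak{b}\leq\rho^{\nu/2},\qquad\sum_{j=1}^{\nu}\log\frac{H}{|\alpha_{j}|}\leq\frac{\nu}{2}\log\rho.
\]
There are at most $\rho^{\nu}\zeta_{L}(2)\leq(2\rho)^{\nu}$ possibilities for $\mathfrak{b}$. There are at most $2^{\nu+(\nu/2)\log\rho}\leq(2\rho)^{\nu}$ possibilities for the vector of nonnegative integers $\lfloor\log(H/|\alpha_{j}|)\rfloor$. Hence at least $8^{\nu}$ ideals $\mathfrak{a}$ share both $\mathfrak{b}$ and this vector.

Fix one of them, $\mathfrak{a}^{\circ}$, with its element $\alpha^{\circ}$. For each of these ideals set $\beta=\alpha/\alpha^{\circ}$ and $u=\beta/\iota(\beta)$. Then $u\,\iota(u)=1$ and $(u)=(\mathfrak{a}/\mathfrak{a}^{\circ})^{2}$. So the elements $u$ are distinct and belong to $M^{-2}\mathcal{O}_{L}$. All their conjugates have modulus at most $\exp(2)<8$.

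\emph{Step 4: counting.} Let $S_{r}$ be the set of elements of $M^{-2}\mathcal{O}_{L}$ all of whose conjugates have modulus at most $r$. Dividing $[-16,16]^{\nu}$ into cubes of side $8$ and taking differences within each cube gives $|S_{16}|\leq4^{\nu}|S_{8}|$. Two distinct elements differ by at least $M^{-2}$ in some conjugate, so $|S_{16}|\leq(33M^{2})^{\nu}$.

Embed $L$ in $\mathbb{R}$. Take as classes the pairs $(x,-\iota(x))$ with $x\in S_{16}$ and the pairs $(x',-\iota(x'))$ with $x'\in S_{8}$. Equation (\ref{hyp}) holds whenever $x=x'+u$. We obtain $n_{0}\leq2(33M^{2})^{\nu}$ vertices and at least $8^{\nu}|S_{8}|\geq2^{\nu-1}n_{0}$ edges.

Given a large $n$, choose the largest power of two $\nu$ with $2(33M^{2})^{\nu}\leq n$. Then $\nu\geq c\log n$ for a fixed $c>0$. Take $\lfloor n/n_{0}\rfloor$ generic translates of the configuration, and add generic pairs to reach $n$ vertices. The assumptions of Step 1 hold, and there are at least $2^{\nu-2}n\geq n^{1+\delta}$ edges for a fixed $\delta>0$.
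\end{proof}

\end{document}
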